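# Split Feasibility Problems for Countable Families of Asymptotically Strict Pseudocontractions: Arbitrary Exponents, Steps, and Orders under an Error Bound

Claude

*Autonomous unpublished manuscript*

Deng's strong convergence theorem for this problem in Hilbert spaces assumes an error bound and summable asymptotic constants. It concerns one fixed order of the mappings, consecutive exponents, and steps bounded away from zero. We allow any order, any exponents, and any steps uniformly below the usual upper limits, and we give an explicit condition on these data under which the conclusion holds. The condition is also necessary if convergence is required for every order of those mappings of the second family that do not enter the error bound, provided that such mappings are used with bounded gaps and steps bounded below. For bounded gaps and steps bounded below, the condition admits as exponents the primes and the values of any positive integer polynomial without a fixed divisor. Under a linear error bound we also obtain a rate and weaken the summability assumption.

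## 1. Introduction

The split feasibility problem asks for a point of one closed convex set whose image under a linear operator lies in another. It is due to Censor and Elfving [1], and its basic algorithm is due to Byrne [2]. Censor and Segal [3] and Moudafi [4] replaced the two sets by fixed point sets. Chang et al. [5] treated finite families of asymptotically strict pseudocontractions, and Deng [6] treated countable families. Wider classes of mappings are considered in [7, 8].

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $S_i:H_1\to H_1$ and $T_j:H_2\to H_2$ $(i,j\in\mathbb N)$ be asymptotically strict pseudocontractions. Writing $F(\cdot)$ for the fixed point set, we seek a point of

$$\Gamma=\Big\{x\in\bigcap_{i}F(S_i):\ Ax\in\bigcap_{j}F(T_j)\Big\} \tag{1}$$

by means of the iteration

$$u_n=x_n+\gamma_nA^*\big(T_{j_n}^{\,l_n}-I\big)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{i_n}^{\,m_n}u_n. \tag{2}$$

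We call the sequence $(i_n,j_n,m_n,l_n,\alpha_n,\gamma_n)$ the *schedule*. The main theorem of [6] gives strong convergence for one type of schedule, under an error bound and a summability assumption. Our purpose is to determine the schedules for which such a theorem holds.

The answer is condition (K) of Definition 7, which tests the schedule only on rotations of the plane. With summable asymptotic constants and steps uniformly below the usual limits, (K) and an error bound imply strong convergence (Theorem 10). If (K) fails, convergence fails for a linear problem and a suitable order of the $T_j$ outside the error bound, provided that such $T_j$ are used with bounded gaps and steps bounded below (Theorem 11). Corollary 12 verifies (K) for vanishing steps in Deng's order, and for polynomial and prime exponents with bounded gaps and steps bounded below. Theorem 14 treats linear error bounds.

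## 2. Preliminaries

An *interval* $W$ is a nonempty finite set of consecutive positive integers, and $|W|$ is its cardinality. A subset of $\mathbb N$ has *bounded gaps* if it meets every interval of some fixed length. Let $\mathbb T$ be the unit circle with normalized measure, and put $\mathbb T_\delta=\{z\in\mathbb T:|1-z|\ge\delta\}$. The distance from $\theta\in\mathbb R$ to $\mathbb Z$ is denoted by $|\theta|_{\mathbb Z}$, so that

$$4|\theta|_{\mathbb Z}\le|1-e^{2\pi \mathrm i\theta}|\le2\pi|\theta|_{\mathbb Z}. \tag{3}$$

Unless fixed in a statement, $c$ and $M$ denote positive constants that may change from line to line.

*Definition 1.* Let $R$ be a self-mapping of a real Hilbert space $H$.

(1) $R$ is a $(\beta,\{k_m\})$-*asymptotically strict pseudocontraction*, where $0\le\beta<1$ and $1\le k_m\to1$, if for all $x,y\in H$ and $m\ge1$,

$$\|R^mx-R^my\|^2\le k_m\|x-y\|^2+\beta\|(I-R^m)x-(I-R^m)y\|^2. \tag{4}$$

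(2) $R$ is *uniformly $L$-Lipschitzian*, where $L\ge1$, if all its powers are $L$-Lipschitzian.

(3) $R$ is *semicompact* if every bounded sequence $\{y_n\}$ with $\|y_n-Ry_n\|\to0$ has a strongly convergent subsequence.

*Remark 2.* Taking square roots in (4) shows that $R$ is uniformly Lipschitzian with $L=(\sup_m\sqrt{k_m}+\sqrt\beta)/(1-\sqrt\beta)$; compare [9]. In particular, $\Gamma$ is closed.

In 2013, Deng [6] studied (2) with $i_n=j_n$ running through the blocks

$$1;\quad 1,2;\quad 1,2,3;\quad\ldots, \tag{5}$$

and with $m_n=l_n$ equal to the number of the current block. He took $\gamma_n$ constant and $\alpha_n$ bounded away from zero. He assumed common Lipschitz and strictness constants for each family, and summability of the numbers $k_m-1$ over all mappings and all $m$. His Theorem 8 asserts strong convergence when $f(d(x_n,\Gamma))\le\|u_n-S_{i_0}u_n\|$ for some $i_0$ and a similar bound holds for $T_{i_0}$. This error bound is a form of Condition (I) of Senter and Dotson [10].

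The basic estimate for (2) controls $\|u_n-S_i^{m_n}u_n\|$, whereas the error bound involves $\|u_n-S_iu_n\|$. The usual passage from one to the other, going back to Schu [11], compares two consecutive exponents at nearby points. It is unavailable for odd exponents, squares, or primes. When no powers are taken, general orders have been studied at length. See Tseng [12] and Aleyner and Reich [13] for quasi-cyclic orders, Bauschke and Borwein [14] for convergence and rates under regularity, and Barshad and Censor [15] for infinite families. If all exponents equal $1$ and the steps are bounded below, (K) reduces to a form of the quasi-cyclic condition of [12].

Our main tool is Lemma 8, which replaces the comparison of consecutive exponents. For a unitary operator, an estimate of this kind follows from the spectral theorem, as in the theory of Kazhdan sets [16]. The new point is that it holds for nonlinear, noninvertible mappings. Averaging along orbits to obtain a unitary structure goes back to Sz.-Nagy [17], and the last step of our proof is a discrete form of the Fefferman–Phong inequality [18]. The motion along quarter circles in Theorem 11 is familiar from [19, 20].

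Expanding (4) at a fixed point gives the following inequality.

**Proposition 3** (see [5]). *If $R$ satisfies (4) and $p\in F(R)$, then*

$$2\langle R^mx-x,x-p\rangle\le(k_m-1)\|x-p\|^2-(1-\beta)\|R^mx-x\|^2. \tag{6}$$

The next three lemmas are needed only to verify (K) in examples.

**Lemma 4.** *Let $P\in\mathbb Z[x]$ have degree $d\ge1$, and suppose that $P(1),P(2),\ldots$ are positive with greatest common divisor $1$. For each $\delta>0$ there is $c>0$ such that*

$$\sum_{k=K}^{K+\ell-1}|P(k)\theta|_{\mathbb Z}^2\ge c\min\Big\{1,\frac{\ell^3}{K^2}\Big\} \tag{7}$$

*for all large $K$, all $\ell\ge d+1$, and all $\theta$ with $|\theta|_{\mathbb Z}\ge\delta$.*

*Proof.* Denote the sum by $\sigma$. We may assume that $\sigma$ is smaller than a suitable constant depending on $P$, and in particular that $2^{d+1}\sqrt\sigma<1$. The integers nearest to $P(k)\theta$, for $K\le k<K+\ell$, then have vanishing differences of order $d+1$. By Newton's interpolation formula, they are the values of a polynomial $N$ of degree at most $d$ with $N(\mathbb Z)\subset\mathbb Z$ and $d!N\in\mathbb Z[x]$.

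Write $N=tP+N_1$ with $\deg N_1<d$. The coefficients of $N_1$ are integer multiples of $c_1=1/(d!a)$, where $a$ is the leading coefficient of $P$. Put $\eta=\theta-t$ and $\psi=\theta P-N=\eta P-N_1$.

On polynomials of degree at most $d$, the quadratic forms $\ell^{-1}\sum_{k=0}^{\ell-1}g(k/\ell)^2$, $\ell\ge d+1$, are positive definite and converge to $\int_0^1g^2$. Hence they are uniformly positive definite. Taking $g(x)=\psi(K+\ell x)$, we obtain

$$|\psi^{(e)}(K)|\le M\ell^{-e}\sqrt{\sigma/\ell},\qquad0\le e\le d. \tag{8}$$

If $N_1=0$, then $t\in\mathbb Z$, because the values of $P$ have greatest common divisor $1$. Thus $|\psi(K)|\ge\delta$ and $\sigma\ge\delta^2$.

Otherwise let $e=\deg N_1$. The constant $N_1^{(e)}$ has modulus at least $c_1$. Since $\sigma$ is small, (8) gives $|\eta P^{(e)}(K)|\ge c_1/2$. Moreover, $KP^{(e+1)}(K)/P^{(e)}(K)\to d-e\ge1$. Hence $|\psi^{(e+1)}(K)|=|\eta P^{(e+1)}(K)|\ge c_1/(4K)$ for large $K$. Now (8) yields $\sqrt{\sigma/\ell}\ge c\ell/K$. □

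**Lemma 5** (Brun–Titchmarsh inequality; see [21]). *Let $x>0$, $y>q\ge1$, and $\gcd(a,q)=1$. The number of primes in $(x,x+y]$ congruent to $a$ modulo $q$ is at most $2y/(\varphi(q)\log(y/q))$, where $\varphi$ is Euler's function.*

**Lemma 6.** *For $b\ge1$ and $\delta>0$ there is $c>0$ with the following property for all large $\ell$. If $p_1<\dots<p_\ell$ are primes with $p_\ell\le b\ell^2\log\ell$ and $p_\ell-p_1\le b\ell\log\ell$, then $\sum_k|p_k\theta|_{\mathbb Z}^2\ge c/\ell$ whenever $|\theta|_{\mathbb Z}\ge\delta$.*

*Proof.* Put $Y=b\ell\log\ell$ and $\epsilon=\ell^{-1/2}$. We may assume that $|p_k\theta|_{\mathbb Z}\le\epsilon$ for all $k$. Some difference $p_{k+1}-p_k$ is at most $2b\log\ell$. Therefore $\theta=a/q+\eta$ with $\gcd(a,q)=1$, $1\le q\le2b\log\ell$, and $|\eta|\le2\epsilon$.

If two of the primes satisfy $|p-p'||\eta|\le1/(2q)$, then $|(p-p')a/q|_{\mathbb Z}\le2\epsilon+1/(2q)<1/q$. Consequently,

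$$q\mid p-p',\qquad |p-p'||\eta|=|(p-p')\theta|_{\mathbb Z}\le2\epsilon. \tag{9}$$

Suppose that $Y|\eta|>1/(2q)$. Cover $[p_1,p_\ell]$ by at most $4qY|\eta|$ segments of length $1/(2q|\eta|)$. By (9), each contains at most $1+2\epsilon/|\eta|\le4\epsilon/|\eta|$ of the primes. This gives $\ell\le16qY\epsilon=O(\sqrt\ell\log^2\ell)$, which is false for large $\ell$. Hence (9) holds for all pairs.

All the $p_k$ thus lie in one residue class modulo $q$, necessarily coprime to $q$. Lemma 5 with $y=Y$ bounds $\varphi(q)$, and hence $q$, in terms of $b$. Also $q\ge2$, since $|\eta|<\delta$. It follows that $1/q\le|p_1a/q|_{\mathbb Z}\le\epsilon+p_1|\eta|$, so $|\eta|\ge c/(\ell^2\log\ell)$.

Put $h=\lfloor\ell/2\rfloor$. Lemma 5 with modulus $1$ gives $p_{k+h}-p_k\ge\frac12h\log h$. By (9), $|p_k\theta|_{\mathbb Z}+|p_{k+h}\theta|_{\mathbb Z}\ge c/\ell$ for $1\le k\le h$. Squaring and summing proves the claim. □

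## 3. Main Results

We work under the following conditions.

(a) $A:H_1\to H_2$ is bounded and linear, and $\Gamma\ne\emptyset$.

(b) Each $S_i$ is a $(\beta_i,\{k^{(i)}_{1,m}\})$-asymptotically strict pseudocontraction, and each $T_j$ is a $(\mu_j,\{k^{(j)}_{2,m}\})$-asymptotically strict pseudocontraction.

(c) The numbers $i_n,j_n,m_n,l_n$ are positive integers, $\alpha_n,\gamma_n\ge0$, and there is $\lambda\in(0,1)$ with $\alpha_n\le\lambda(1-\beta_{i_n})$ and $\gamma_n\|A\|^2\le\lambda(1-\mu_{j_n})$ for all $n$.

Let $\{x_n\}$ and $\{u_n\}$ be generated by (2) from any $x_1\in H_1$. Put $d_n=d(x_n,\Gamma)$ and define $\varepsilon_n\ge0$ by

$$1+\varepsilon_n=\Big(1+\alpha_n\big(k^{(i_n)}_{1,m_n}-1\big)\Big)\Big(1+\gamma_n\|A\|^2\big(k^{(j_n)}_{2,l_n}-1\big)\Big). \tag{10}$$

Fix finite sets $\mathcal I,\mathcal J\subset\mathbb N$, not both empty. We call $S_i$ $(i\in\mathcal I)$ and $T_j$ $(j\in\mathcal J)$ the *monitored* mappings. Let $r_n$ be the largest of the numbers $\|u_n-S_iu_n\|$ $(i\in\mathcal I)$ and $\|Ax_n-T_jAx_n\|$ $(j\in\mathcal J)$. By the *error bound* we mean

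$$f(d_n)\le r_n\quad\text{for all large }n, \tag{11}$$

where $f:[0,\infty)\to[0,\infty)$ is nondecreasing and $f(t)>0$ for $t>0$.

*Definition 7.* For an interval $W$ and $\delta\in(0,1]$, let $v_\delta(W)$ be the minimum of the sums

$$\sum_{n\in W,\ i_n=i}\alpha_n|1-z^{m_n}|^2,\qquad\sum_{n\in W,\ j_n=j}\gamma_n|1-z^{l_n}|^2 \tag{12}$$

over $i\in\mathcal I$, $j\in\mathcal J$, and $z\in\mathbb T_\delta$. Put $\kappa_\delta(W)=\min\{1/|W|,\,v_\delta(W)\}$. The schedule satisfies *condition* (K) if, for every $\delta\in(0,1]$, there are pairwise disjoint intervals $W_1,W_2,\ldots$ with

$$\sum_{s=1}^\infty\kappa_\delta(W_s)=\infty. \tag{13}$$

**Lemma 8.** *Let $R$ be a uniformly $L$-Lipschitzian self-mapping of a real Hilbert space $H$ with $F(R)\neq\emptyset$. Let $W$ be an interval, and let $y_n\in H$, $a_n\ge0$, and $m_n\in\mathbb N$ for $n\in W$. Suppose that $\delta\in(0,1]$, $0<\kappa\le1/|W|$, and*

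$$\sum_{n\in W}a_n|1-z^{m_n}|^2\ge\kappa\quad\text{for all }z\in\mathbb T_\delta. \tag{14}$$

*Put*

$$E=\sum_{n,\,n+1\in W}\|y_{n+1}-y_n\|^2+\sum_{n\in W}a_n\|R^{m_n}y_n-y_n\|^2.$$

*Then, with a constant $M_L$ depending only on $L$,*

$$\|y_n-Ry_n\|\le M_L\Big(\delta\,d(y_n,F(R))+\sqrt{E/\kappa}\Big),\qquad n\in W. \tag{15}$$

*Proof.* Choose numbers $s_n>\|R^{m_n}y_n-y_n\|$. By a passage to the limit, it suffices to prove (15) with $s_n$ in place of these norms in $E$. Put

$$\Delta=\sqrt{E/\kappa},\qquad r=\max_{n\in W}\|y_n-Ry_n\|,\qquad\eta=\frac1{8L^2}.$$

If $\eta r\le2\Delta$, there is nothing to prove, so assume that $\eta r>2\Delta$. By the Cauchy–Schwarz inequality, $\{y_n\}$ has diameter at most $\Delta$. Since $I-R$ is $2L$-Lipschitzian, $\|y_n-Ry_n\|\ge r/2$ for all $n\in W$.

*Step 1: choice of an orbit length.* The set $W'=\{n\in W:s_n\le\eta r\}$ is nonempty. Otherwise (14) would give $\kappa\le4\sum a_n\le4E/(\eta r)^2$, that is, $\eta r\le2\Delta$. Choose $\nu\in W'$ maximizing $m_n/s_n$ on $W'$, and put

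$$k=\lfloor\eta r/s_\nu\rfloor\ge1,\qquad N=km_\nu.$$

For $n\in W'$ we have $m_n/N\le s_n/(ks_\nu)\le2s_n/(\eta r)$. For $n\notin W'$ we have $1<s_n/(\eta r)$. Hence

$$\min\{1,m_n/N\}\le\frac{2s_n}{\eta r},\qquad n\in W. \tag{16}$$

Set $g_n(t)=R^{t+1}y_n-R^ty_n$ for integers $t\ge0$, and $g_n(t)=0$ for $t<0$. Then $\|g_n(t)\|\le Lr$. The triangle inequality gives $\|R^Ny_\nu-y_\nu\|\le kLs_\nu\le L\eta r$, and so $\|g_\nu(N)\|\ge r/2-2L^2\eta r=r/4$. As $R^{N-t}$ is $L$-Lipschitzian,

$$\|g_\nu(t)\|\ge\frac r{4L},\qquad0\le t\le N. \tag{17}$$

*Step 2: passage to the circle.* Define

$$h_t=\sqrt{\frac2{N+2}}\,\sin\frac{\pi(t+1)}{N+2}\quad(0\le t\le N),$$

and $h_t=0$ for all other integers $t$. Then $\sum h_t^2=1$, $\sum h_t\le\sqrt{2N}$, and $\sum(h_{t+1}-h_t)^2\le2\pi^2/N^2$. Consequently,

$$\Big(\sum_t(h_{t+m}-h_t)^2\Big)^{1/2}\le5\min\{1,m/N\},\qquad m\ge1. \tag{18}$$

Consider the polynomials $\Phi_n(z)=\sum_th_tg_n(t)z^t$, with values in the complexification of $H$. Write $\|\cdot\|_2$ for the $L^2$ norm on $\mathbb T$. Parseval's identity and (17) give

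$$\|\Phi_\nu\|_2\ge\frac r{4L},\qquad\|\Phi_{n+1}-\Phi_n\|_2\le2L\|y_{n+1}-y_n\|. \tag{19}$$

For $m=m_n$, the coefficient of $z^t$ in $(z^{-m}-1)\Phi_n$ is

$$(h_{t+m}-h_t)g_n(t+m)+h_t\big(g_n(t+m)-g_n(t)\big).$$

The second term vanishes for $t<0$, and $\|g_n(t+m)-g_n(t)\|\le2Ls_n$ for $t\ge0$. By (16) and (18),

$$\|(1-z^{m_n})\Phi_n\|_2\le\frac{10L}\eta s_n+2Ls_n\le82L^3s_n. \tag{20}$$

*Step 3: frequencies near $1$.* The set $\Omega=\mathbb T\setminus\mathbb T_\delta$ has measure at most $\delta/2$, and $\|\Phi_\nu(z)\|\le Lr\sqrt{2N}$ on $\mathbb T$. If $N\delta\le\eta^2$, it follows that $\|1_\Omega\Phi_\nu\|_2\le L\eta r=r/(8L)$.

If $N\delta>\eta^2$, take $p\in F(R)$ and put $b_t=R^ty_\nu-p$. Then $\|b_t\|\le L\|y_\nu-p\|$ and

$$\Phi_\nu(z)=(1-z)\sum_{t\ge0}h_tb_{t+1}z^t+\sum_{t\ge0}(h_{t-1}-h_t)b_tz^t.$$

Thus $\|1_\Omega\Phi_\nu\|_2\le L(\delta+5/N)\|y_\nu-p\|$, where $1/N<\delta/\eta^2$. In both cases,

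$$\|1_\Omega\Phi_\nu\|_2\le\frac r{8L}+L\Big(1+\frac5{\eta^2}\Big)\delta\,d(y_\nu,F(R)). \tag{21}$$

*Step 4: the other frequencies.* Fix $z\in\mathbb T_\delta$, and let $n'$ minimize $\|\Phi_n(z)\|$ over $n\in W$. Estimate $\|\Phi_{n'}(z)\|$ by (14), and estimate $\|\Phi_\nu(z)-\Phi_{n'}(z)\|$ by the Cauchy–Schwarz inequality and $\kappa|W|\le1$. This gives

$$\kappa\|\Phi_\nu(z)\|^2\le2\sum_{n\in W}a_n|1-z^{m_n}|^2\|\Phi_n(z)\|^2+2\sum_{n,\,n+1\in W}\|\Phi_{n+1}(z)-\Phi_n(z)\|^2.$$

Integrating and using (19) and (20), we find that $\|1_{\mathbb T_\delta}\Phi_\nu\|_2\le82\sqrt2L^3\Delta$. Together with (19) and (21), this yields

$$\frac r{8L}\le L\Big(1+\frac5{\eta^2}\Big)\delta\,d(y_\nu,F(R))+82\sqrt2L^3\Delta.$$

Finally, $d(y_\nu,F(R))\le d(y_n,F(R))+\Delta$ for every $n\in W$, and (15) follows. □

**Lemma 9.** *Assume (a)–(c), and put*

$$e_n=\gamma_n(1-\mu_{j_n})\big\|(T_{j_n}^{l_n}-I)Ax_n\big\|^2+\alpha_n(1-\beta_{i_n})\big\|(S_{i_n}^{m_n}-I)u_n\big\|^2$$

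*and $e(W)=\sum_{n\in W}e_n$.*

(I) *For all $q\in\Gamma$ and $n\ge1$,*

$$\|x_{n+1}-q\|^2\le(1+\varepsilon_n)\|x_n-q\|^2-(1-\lambda)e_n, \tag{22}$$

$$\|u_n-x_n\|^2+\|x_{n+1}-u_n\|^2\le e_n. \tag{23}$$

(II) *There is $M_0>0$, depending only on $\|A\|$ and the monitored mappings, such that whenever $\kappa_\delta(W)>0$,*

$$r_n\le M_0\Big(\delta d_n+\sqrt{e(W)/\kappa_\delta(W)}\Big),\qquad n\in W. \tag{24}$$

*Proof.* (I) Write $w_n=(T_{j_n}^{l_n}-I)Ax_n$ and $w_n'=(S_{i_n}^{m_n}-I)u_n$. Expanding the squares and using (6), we get

$$\|u_n-q\|^2\le\big(1+\gamma_n\|A\|^2(k^{(j_n)}_{2,l_n}-1)\big)\|x_n-q\|^2-\gamma_n\big(1-\mu_{j_n}-\gamma_n\|A\|^2\big)\|w_n\|^2,$$

$$\|x_{n+1}-q\|^2\le\big(1+\alpha_n(k^{(i_n)}_{1,m_n}-1)\big)\|u_n-q\|^2-\alpha_n(1-\beta_{i_n}-\alpha_n)\|w_n'\|^2.$$

These inequalities and (c) imply (22). The left side of (23) is at most $\gamma_n^2\|A\|^2\|w_n\|^2+\alpha_n^2\|w'_n\|^2$, which is at most $e_n$ by (c).

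(II) For $i\in\mathcal I$, apply Lemma 8 with $R=S_i$, $y_n=u_n$, and $\kappa=\kappa_\delta(W)$. Take $a_n=\alpha_n$ if $i_n=i$, and $a_n=0$ otherwise. By (23),

$$E\le\big(4+(1-\beta_i)^{-1}\big)e(W),\qquad d(u_n,F(S_i))\le d_n+\sqrt{e_n}.$$

For $j\in\mathcal J$, apply it with $R=T_j$, $y_n=Ax_n$, and exponents $l_n$. Take $a_n=\gamma_n$ if $j_n=j$, and $a_n=0$ otherwise. Now

$$E\le\big(2\|A\|^2+(1-\mu_j)^{-1}\big)e(W),\qquad d(Ax_n,F(T_j))\le\|A\|d_n.$$

Since $\delta\le1$ and $\kappa_\delta(W)\le1$, we obtain (24). □

Iterating (22) and taking the infimum over $q\in\Gamma$ also gives

$$\|x_{n'}-x_n\|\le\Big(1+\exp\Big(\frac12\sum_{t=n}^{n'-1}\varepsilon_t\Big)\Big)d_n,\qquad n'\ge n. \tag{25}$$

**Theorem 10.** *Assume (a)–(c) and $\sum_n\varepsilon_n<\infty$.*

(I) *If (K) holds, then $\liminf_nr_n=0$.*

(II) *If (K) and the error bound (11) hold, then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

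(III) *If (K) holds for all finite $\mathcal I,\mathcal J$ and some $S_i$ is semicompact, then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* (I) By (22), $\{x_n\}$ is bounded and $\sum_ne_n<\infty$. Fix $\delta\in(0,1]$ and take intervals as in (13), omitting those with $\kappa_\delta(W_s)=0$. They are disjoint, so $\min W_s\to\infty$ and $\sum_se(W_s)<\infty$. Hence $\liminf_se(W_s)/\kappa_\delta(W_s)=0$. By (24), $\liminf_nr_n\le M_0\delta\sup_nd_n$. Now let $\delta\to0$.

(II) By (I) and (11), $\liminf_nd_n=0$. Then (25) shows that $\{x_n\}$ is a Cauchy sequence. Its limit lies in the closed set $\Gamma$.

(III) Apply (I) with $\mathcal I=\mathcal J=\{1,\dots,t\}$ for $t=1,2,\ldots$. We obtain a subsequence along which $\|u_n-S_iu_n\|\to0$ and $\|Ax_n-T_jAx_n\|\to0$ for all $i,j$. By semicompactness and (23), along a further subsequence $u_n$ and $x_n$ converge to the same point. This point lies in $\Gamma$ by continuity. Thus $\liminf_nd_n=0$, and we conclude as in (II). □

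We next prove the converse of part (II).

**Theorem 11.** *Let $\mathcal I,\mathcal J$ and a schedule with $\alpha_n,\gamma_n\in[0,\lambda]$, $\lambda<1$, be given. Suppose that, for some $\gamma_*>0$, the set*

$$G=\{n:j_n\notin\mathcal J,\ \gamma_n\ge\gamma_*\}$$

*has bounded gaps, and that (K) fails. Then the indices $j_n\notin\mathcal J$ can be replaced by other indices outside $\mathcal J$, with the rest of the schedule unchanged, so that the following holds.*

*There are linear nonexpansive mappings $S_i,T_j$ on $H_1=H_2=\ell^2$ and a point $x_1$ such that, with $A=I$, we have $\Gamma=\{0\}$, the error bound (11) holds with a linear $f$, and $\{x_n\}$ does not converge strongly. Every index outside $\mathcal J$ occurs infinitely often in the new sequence $\{j_n\}$.*

*Proof.* Fix $\delta$ for which (13) cannot be achieved. Call $W$ *full* if $v_\delta(W)\ge1/|W|$. Every disjoint family of full intervals then satisfies $\sum1/|W|<\infty$.

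*Step 1: a partition of the times.* Consider the dyadic intervals $D=[a2^b,(a+1)2^b)$ with integers $a\ge2$ and $b\ge0$. Let $D^*=[(a-1)2^b,(a+2)2^b)$ be the triple of $D$. Each integer lies in finitely many dyadic intervals, and only finitely many singletons have a full triple. Let $\mathcal D$ consist of the maximal dyadic intervals whose triples are not full. Its members are disjoint and cover all large integers.

We claim that $\sum_{D\in\mathcal D}1/|D|<\infty$. The members with $a\in\{2,3\}$ contribute at most $4$. Every other member $D$ has a dyadic parent, whose triple $D'$ is full by maximality. Note that $D\subset D'$ and $|D'|=6|D|$.

Go through the lengths $6,12,24,\ldots$ in turn. At each length, select a maximal collection of intervals $D'$ that are disjoint from one another and from those selected earlier. Every $D'$ then meets a selected interval $W$ with $|W|\le6|D|$. For given $W$ and $b$ with $|W|\le6\cdot2^b$, at most $18$ members $D$ of length $2^b$ satisfy $D'\cap W\ne\emptyset$. Summing over $b$, the members associated with $W$ contribute at most $216/|W|$. The selected intervals are full and disjoint, so the claim follows.

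After discarding finitely many members, list $\mathcal D$ as consecutive intervals $D_0,D_1,\ldots$. We may assume that all of them are as long as is needed below. The union $D_{k-1}\cup D_k$ lies in the triple of the longer of the two. Since $v_\delta$ increases with the interval,

$$v_\delta(D_{k-1}\cup D_k)<\frac1{|D_k|}\quad(k\ge1),\qquad\sum_k\frac1{|D_k|}<\infty. \tag{26}$$

For each $k\ge1$, choose $z_k\in\mathbb T_\delta$ and a label $\sigma_k$, which is one of the symbols $S_i$ $(i\in\mathcal I)$ or $T_j$ $(j\in\mathcal J)$, such that the corresponding sum (12) over $D_{k-1}\cup D_k$ is less than $1/|D_k|$. By continuity we may assume that no $z_k$ is a root of unity.

*Step 2: the monitored mappings.* Regard complex $\ell^2$ as a real Hilbert space, and let $\mathbf e_1,\mathbf e_2,\ldots$ be its unit coordinate vectors. The monitored mapping with label $\sigma$ multiplies the $k$th coordinate by $z_k$ if $\sigma_k=\sigma$, and by $1$ otherwise. These mappings are linear isometries, and

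$$\sum_{R\text{ monitored}}\|x-Rx\|^2\ge\delta^2\|x\|^2. \tag{27}$$

Put $S_i=I$ for $i\notin\mathcal I$. Reserve one index $j\notin\mathcal J$ for $T_j=I$, and use it at all times with $j_n\notin\mathcal J$ unless stated otherwise.

Start from $x_1=\mathbf e_1$. A half-step of (2) with a monitored mapping, step $a$, and exponent $m$ multiplies the $t$th coordinate by $1$ or by $\zeta=1-a+az_t^m$. Here

$$\zeta\ne0,\qquad1-a|1-z_t^m|^2\le|\zeta|^2\le1. \tag{28}$$

Thus the iterate at the beginning of $D_1$ is a nonzero multiple of $\mathbf e_1$.

*Step 3: moving to the next coordinate.* Suppose that the iterate at the beginning of $D_k$ is a nonzero multiple of $\mathbf e_k$. During $D_k$ we keep it in the form

$$x=\rho(\cos\phi\;\xi\mathbf e_k+\sin\phi\;\xi'\mathbf e_{k+1}),\qquad\rho>0,\quad0\le\phi\le\pi/2,\quad|\xi|=|\xi'|=1.$$

For a monitored half-step, let $w$ be the sum of $a|1-z_t^m|^2$ over those $t\in\{k,k+1\}$ whose label is the mapping in use. The numbers $w$ occurring during $D_k$ have sum at most $1/|D_k|+1/|D_{k+1}|\le1/2$. By (28), the half-step multiplies $\rho^2$ by at least $1-w$. It preserves the values $\phi=0$ and $\phi=\pi/2$. Otherwise it changes $\log\tan\phi$ by at most $\frac12|\log(1-w)|$, and hence changes $\phi$ by at most $w$.

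At a time $n\in G\cap D_k$ we can increase $\phi$. Put

$$y=x/\rho,\qquad y^\perp=-\sin\phi\;\xi\mathbf e_k+\cos\phi\;\xi'\mathbf e_{k+1}.$$

For $0\le\psi\le\pi/4$, let $T$ be the orthogonal projection onto the real hyperplane with normal $\sin\psi\;y-\cos\psi\;y^\perp$. Since $T^{l_n}=T$,

$$x+\gamma_n(T^{l_n}-I)x=\rho\big[(1-\gamma_n\sin^2\psi)y+\gamma_n\sin\psi\cos\psi\;y^\perp\big].$$

The tangent of the turning angle is at least $\gamma_*\psi/2$. By continuity, every sufficiently small turning angle $\omega$ is obtained with some $\psi\le4\omega/\gamma_*$. The norm is then multiplied by at least $1-16\omega^2/\gamma_*^2$.

Put $N_k=|G\cap D_k|-1$. Since $G$ has bounded gaps, $N_k\ge c|D_k|$. At each of the first $N_k$ times in $G\cap D_k$, increase $\phi$ by $\min\{3/N_k,\pi/2-\phi\}$, and give the projection used a new index outside $\mathcal J$. Since $3-1/2>\pi/2$, the angle reaches $\pi/2$ and stays there. The iterate at the beginning of $D_{k+1}$ is therefore a nonzero multiple of $\mathbf e_{k+1}$.

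At the last time in $G\cap D_k$, we may use the identity or any projection constructed during $D_1,\dots,D_{k-2}$, because all of these fix the iterate. In this way we use each of them infinitely often.

*Step 4: conclusion.* The sum of all the numbers $w$ is finite by (26). The sum of the squared turning angles is at most $9\sum_k1/N_k<\infty$. Hence $\inf_n\|x_n\|>0$. The supports of the $x_n$ move to infinity, so $\{x_n\}$ does not converge strongly.

By (27), $\Gamma=\{0\}$. Conditions (a)–(c) hold with $\beta_i=\mu_j=0$ and $\varepsilon_n=0$, so Lemma 9(I) gives $\|u_n-x_n\|\to0$. It now follows from (27) that, for all large $n$,

$$r_n\ge\frac{\delta\|x_n\|}{2\sqrt{|\mathcal I|+|\mathcal J|}}.$$

This is (11) with a linear $f$. □

The replacement of indices in Theorem 11 does not affect (K). Take, for instance, $\|A\|\le1$, $\gamma_n=\gamma\in(0,1)$, $\sup_n\alpha_n<1$, and $\mathcal J=\emptyset$. Then $G=\mathbb N$. In this case (K) is *necessary and sufficient* for strong convergence to hold for every order $\{j_n\}$ and every problem and starting point satisfying (a)–(c), $\sum\varepsilon_n<\infty$, and (11).

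**Corollary 12.** *Condition (K) holds in each of the following cases.*

(1) *The order is (5), the exponents $m_n=l_n$ are the block numbers, $\inf_n\gamma_n>0$, and $\alpha_n\ge a_{m_n}$, where $\{a_m\}$ is positive and nonincreasing with $\sum_ma_m=\infty$. The finite sets $\mathcal I,\mathcal J$ are arbitrary.*

(2) *Each monitored mapping is used with bounded gaps and with steps bounded away from zero. Its successive exponents are either the successive primes or $P(1),P(2),\ldots$ for a polynomial $P$ as in Lemma 4. The choice may depend on the mapping.*

*In these cases, (a)–(c), $\sum_n\varepsilon_n<\infty$, and (11) imply strong convergence to a point of $\Gamma$.*

*Proof.* (1) Since $|1-z|=|z^m-z^{m+1}|$ on $\mathbb T$,

$$|1-z^m|^2+|1-z^{m+1}|^2\ge\delta^2/2,\qquad z\in\mathbb T_\delta. \tag{29}$$

Let $W_s$ be the union of blocks $2s-1$ and $2s$. For large $s$, (29) gives $\kappa_\delta(W_s)\ge c\min\{a_{2s},1/s\}$. By Cauchy's condensation test, $\sum_t2^ta_{2^{t+1}}=\infty$. Hence $\sum_t\min\{2^ta_{2^{t+1}},1\}=\infty$, and the same test gives (13).

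(2) Suppose that there are $\nu$ monitored mappings and that each is used in every interval of length $g$. Put $W_s=[s^2,(s+1)^2)$. Let $U$ be a large integer and $\ell=\lfloor U/g\rfloor$. For $U\le s<2U$ and each monitored mapping, select $\ell$ successive uses in $W_s$. Their ranks among all uses of that mapping are at most $4U^2$ and tend to infinity with $U$.

For polynomial exponents, (3) and Lemma 4 bound the sum (12) over $W_s$ below by $c/U$, uniformly on $\mathbb T_\delta$.

For prime exponents, Chebyshev's estimate shows that all selected primes are at most $MU^2\log U$. The runs of primes belonging to different $s$ occupy disjoint segments. So, for all but at most $U/(2\nu)$ values of $s$, the run has span at most $2\nu MU\log U$. For these $s$, (3) and Lemma 6 give the same lower bound $c/U$.

Thus $\kappa_\delta(W_s)\ge c/U$ for at least half of the integers $s\in[U,2U)$. Summing over $U=2^t$ proves (13). □

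The divisor condition on $P$ cannot be omitted. If $q\ge2$ divides all exponents of a monitored mapping, a suitable $q$th root of unity shows that $v_1(W)=0$ for every $W$. The next example shows how the exponents determine the admissible gaps.

*Example 13.* Let $\mathcal I=\{1\}$ and $\mathcal J=\emptyset$. Suppose that the $k$th use of $S_1$ occurs at time $n_k$, has exponent $2k+1$, and has a step in $[\alpha,1)$ with $\alpha>0$. Then (K) holds if $n_{k+1}-n_k=O(\log^2k)$. It fails if $n_{k+1}-n_k\ge c\log^bk$ for some $b>2$.

For the first assertion, divide the ranks $k\in[2^t,2^{t+1})$ into runs of length $\ell=\lceil2^{t/2}t^{-1/2}\rceil$, discarding any remainder. Each run occupies a time interval $W$ with $|W|\le M\ell t^2$. By Lemma 4, $\kappa_\delta(W)\ge c2^{-t/2}t^{-3/2}$ for large $t$. There are at least $c2^{t/2}t^{1/2}$ runs, so together they contribute at least $c/t$ to (13).

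For the second assertion, let $W$ contain exactly the uses of ranks $K,\dots,K+\ell$, where $K\ge2$. The point $z=-e^{\mathrm i\pi/(2K+1)}$ lies in $\mathbb T_1$ and satisfies $|1-z^{2k+1}|\le\pi(k-K)/K$ for $k\ge K$. Hence $v_1(W)\le\pi^2\ell^3/K^2$, while $|W|\ge c\ell\log^bK$. If $\ell\le K$, then

$$\kappa_1(W)\le\sqrt{\frac{v_1(W)}{|W|}}\le\frac{M\ell}{K\log^{b/2}K}\le M\sum_{k=K}^{K+\ell}\frac1{k\log^{b/2}k}.$$

If $\ell>K$, then $\kappa_1(W)\le1/K$, and along disjoint intervals of this kind $K$ at least doubles. Intervals containing no use contribute nothing. Thus every sum (13) with $\delta=1$ is finite. In particular, the order (5) no longer satisfies (K) when the exponent $m$ is changed to $2m+1$.

When $f$ is linear, (24) also gives a rate, and $\{\varepsilon_n\}$ need not be summable.

**Theorem 14.** *Assume (a)–(c), and suppose that $d_n\le\rho r_n$ for some $\rho>0$ and all large $n$. There are $\delta,c\in(0,1]$, depending only on $\rho$, $\lambda$, $\|A\|$, and the monitored mappings, with the following property. Let $W_1,W_2,\ldots$ be consecutive intervals partitioning $\mathbb N$, and put $\kappa_s=\kappa_\delta(W_s)$ and $\tau_s=\sum_{n\in W_s}\varepsilon_n$. If*

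$$\sum_s\kappa_s=\infty,\qquad\sum_s\max\{\tau_s-c\kappa_s,0\}<\infty, \tag{30}$$

*then $\{x_n\}$ converges strongly to some $x^*\in\Gamma$, and there is $M>0$ with*

$$\|x_n-x^*\|\le M\exp\Big(-c\sum_{t<s}\kappa_t\Big),\qquad n\in W_s. \tag{31}$$

*Proof.* Put

$$\delta=\min\Big\{1,\frac1{2\rho M_0}\Big\},\qquad c=\frac18\min\Big\{1,\frac{1-\lambda}{(2\rho M_0)^2}\Big\}.$$

Write $n_s=\min W_s$, $\omega_s=\max\{\tau_s-c\kappa_s,0\}$, and $K_s=\sum_{t<s}\kappa_t$. For large $s$, the error bound and (24) give $(1-\lambda)e(W_s)\ge8c\kappa_sd_{n_s}^2$. Also $\tau_s\le c+\omega_s\le1$, so that $\exp\tau_s\le1+2\tau_s$. Iterating (22) over $W_s$ and taking the infimum over $q$, we get

$$d_{n_{s+1}}^2\le(\exp\tau_s-8c\kappa_s)\,d_{n_s}^2\le\exp(2\omega_s-6c\kappa_s)\,d_{n_s}^2.$$

Hence $d_{n_s}\le M\exp(-cK_s)$ for all $s$.

For $b=0,1,2,\ldots$, let $B_b$ be the union of the $W_s$ with $\lfloor K_s\rfloor=b$. Since $\kappa_s\le1$ and $K_s\to\infty$, each $B_b$ is a nonempty finite interval. Moreover,

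$$\sum_{n\in B_b}\varepsilon_n\le2c+\sum_s\omega_s.$$

By (25), each $x_n$ with $\min B_b\le n\le\min B_{b+1}$ lies within $M\exp(-cb)$ of $x_{\min B_b}$. Summing this geometric bound shows that $\{x_n\}$ converges and satisfies (31). The limit lies in $\Gamma$ because $d_{n_s}\to0$. □

*Remark 15.* (1) Theorem 10(II) and Corollary 12(1), with $\mathcal I=\{i_0\}$ and $\mathcal J=\emptyset$, contain [6, Theorem 8] when its step condition is read as $\sup_n\alpha_n<1-\sup_i\beta_i$. Indeed, each pair $(i,m)$ occurs at most once in (5), so its summability assumption implies $\sum\varepsilon_n<\infty$. Common Lipschitz constants and the error bound for $T_{i_0}$ are not needed, and the steps may tend to zero.

Some restriction beyond the pointwise inequality $\alpha_n<1-\sup_i\beta_i$ stated in [6] is necessary. On $\mathbb R$, take $A=T_i=I$, $S_i=-I$, $\alpha_n=1-3^{-n}$, and $x_1=1$. The error bounds hold and $\Gamma=\{0\}$, but $|x_n|\ge\prod_t(1-2\cdot3^{-t})>0$.

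(2) Assume (a)–(c) and a linear error bound. For Deng's schedule, the intervals in the proof of Corollary 12(1) have $\kappa_s$ of order $1/s$. Theorem 14 then gives $\|x_n-x^*\|=O(n^{-a})$ for some $a>0$, if $\sum\varepsilon_n<\infty$ or if the sum of the $\varepsilon_n$ over block $m$ is $o(1/m)$.

Suppose instead that each monitored mapping is used with bounded gaps, steps bounded below, and exponents $1,2,3,\ldots$. By (29), intervals of a suitable fixed length have $\inf_s\kappa_s>0$. Then $\varepsilon_n\to0$ suffices, and the convergence is geometric.

(3) Theorem 11 chooses the order of the unmonitored $T_j$. We do not claim that (K) is necessary when that order is also prescribed, or for the iteration of a single mapping.
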